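# Global Design Centering, Tolerancing and Tuning with a Fixed Number of Quadratic Specifications over Balls

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the number of gradient evaluations needed to solve design centering, tolerancing and tuning (DCTT) problems globally, to additive accuracy $\eta$. The specifications are a fixed number of possibly nonconvex quadratics with coefficients of bounded norm, and each block of variables ranges over a Euclidean unit ball. In dimension $n$, a randomized algorithm needs only a multiple of $\log n$ evaluations. The multiple is polynomial in $1/\eta$ for tuning, exponential in a power of $1/\eta$ for worst-case analysis, and doubly exponential for design. Already with six specifications, no randomized algorithm can avoid the last two growth rates. For any larger fixed number of alternations the rate remains doubly exponential.

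## 1. Introduction

A manufactured device differs from its nominal design, and part of the difference can be corrected by adjusting the device afterwards. Let $x$ be the design, $\varepsilon\in E$ the production error and $\tau\in T$ the adjustment. Every device can be made to meet the specifications $\zeta^1\le0,\dots,\zeta^K\le0$ exactly when

$$\psi(x)=\max_{\varepsilon\in E}\ \min_{\tau\in T}\ \max_{k\le K}\ \zeta^k(x,\varepsilon,\tau)\le0. \tag{1}$$

This model [2,3] contains three nested tasks: tuning one device, evaluating $\psi$ for one design, and minimizing $\psi$.

Polak [1] replaced $E$ by finite sets of scenarios, each with its own copy of $\tau$, and so obtained ordinary nonlinear programs. The same device underlies later methods in process design and robust optimization [4,5,6]. The analysis in [1] concerns stationary points and gives no bound on the work. It singles out the evaluation of $\psi$ as the most expensive step.

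Fixed scenarios cannot give good global bounds in high dimension. Let $x$ and $\varepsilon$ range over the unit ball of $\mathbb R^m$, with the one specification $-\frac12\|x-\varepsilon\|^2$. Then $\psi\equiv0$, but with fewer than $2^m$ scenarios the discretized optimal value is at most $-1/8$. The single *affine* scenario $\varepsilon=x$ is exact. We shall show that affine scenarios remove the dependence on dimension for a large nonconvex class of problems, and we shall determine what each of the three tasks costs.

Let $z=(z_1,\dots,z_d)\in\mathbb R^n$ be split into $d$ blocks, and let

$$\zeta^k(z)=\langle z,A_kz\rangle+2\langle b_k,z\rangle+b_k^0,\qquad \|A_k\|,\ \|b_k\|,\ |b_k^0|\le1,\quad k=1,\dots,K.$$

The $A_k$ are symmetric, and norms are Euclidean or spectral. Consider

$$v=\operatorname*{opt}_{\|z_1\|\le1}\cdots\operatorname*{opt}_{\|z_d\|\le1}F\big(\zeta^1(z),\dots,\zeta^K(z)\big), \tag{2}$$

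where each opt is min or max, and $F$ is a given function, 1-Lipschitz for the maximum norm. The problem is in *standard form* if $F$ is the maximum, the operations alternate, and the last is min. The three tasks above are the standard forms with $d=1,2,3$. Larger $d$ describes repeated trimming in which each trim has its own error.

An *evaluation* returns the values and gradients of all $\zeta^k$ at one point. For fixed $K$ and $d$, we obtain the following bounds on the number of evaluations, divided by $\log n$, that a randomized algorithm needs to find $v$ within $\eta$.

| Task | Sufficient for every $n$ | Necessary for some $n$ (standard form, $K\ge6$, small $\eta$) |
|---|---|---|
| tuning, $d=1$ | $\eta^{-C}$ | |
| worst-case analysis, $d=2$ | $\exp(\eta^{-C})$ | $\exp(c\eta^{-1/4})$ |
| design, $d=3$ | $\exp\exp(\eta^{-C})$ | $\exp\exp(c\eta^{-1/10})$ |
| any fixed $d>3$ | $\exp\exp(\eta^{-C})$ | $\exp\exp(c\eta^{-1/10})$ |

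Throughout, $C$ denotes constants depending only on $K$ and $d$, and $c$ denotes positive absolute constants. At fixed accuracy the algorithms use $O(n\log n)$ further arithmetic operations. The lower bounds are unconditional and allow exact real arithmetic and unlimited computation. The first row serves as a subroutine; the main results are the other three.

The closest earlier results concern one block. A fixed number of quadratic constraints can be handled in polynomial time by algebraic methods [7,8,9]. Nearly linear time is known for the trust region problem and its generalization to one arbitrary quadratic constraint [11,12,13]. Finding an approximate maximizer of one quadratic form already needs $\Omega(\eta^{-1/2}\log n)$ evaluations for large $n$ [14].

These methods do not iterate to several blocks. Basu and Zell [10] point out that efficient quantifier elimination is not known for a fixed number of quadratic inequalities. For general smooth functions, even stationary points of min-max problems need exponentially many queries [15].

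Our plan is modelled on locality arguments for first-order logic on graphs of bounded degree [16,17]. Products of the matrices $A_k$ play the part of paths in the graph. Other borrowed tools are credited where they are used. Section 2 constructs the affine scenarios, Section 3 gives the algorithms, and Section 4 proves the lower bounds. The Appendix treats explicitly given data.

## 2. Problem Decomposition via Affine Scenarios

We count real arithmetic operations, comparisons, square roots, Gaussian samples and values of $F$ at unit cost. After one evaluation at the origin, an evaluation is equivalent to multiplying a vector by all the $A_k$.

We first make the problem homogeneous. Put $\rho=(d+1)^{-1/2}$, scale every block by $\rho$, and adjoin a scalar block fixed at $z_0=\rho$. After rescaling $F$ and $\eta$ by the factor $2(d+1)$, we may assume the following.

* The space is $H=H_0\oplus\dots\oplus H_d$, with orthogonal projections $P_i$ onto the summands.
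* The $i$th *move* lies in the ball $B_i\subset H_i$ of radius $\rho$. We write $\Pi$ for the nearest-point map onto this ball.
* The payoff is $V_d(y)=F(\langle y,A_1y\rangle,\dots,\langle y,A_Ky\rangle)$, with symmetric contractions $A_k$.

A *position* after $i$ moves is a vector $y=z_0+\dots+z_i$. It has norm at most 1. Define

$$V_{i-1}(y)=\operatorname*{opt}_{z\in B_i}V_i(y+z).$$

Each $V_i$ is 2-Lipschitz on positions, and $v=V_0(z_0)$.

A *quadratic map* is a map $q(y)=(\langle y,Q_jy\rangle)_{j\le k}$ with symmetric $Q_j$. Put $Q(\lambda)=\sum\lambda_jQ_j$. We call $q$ *normalized* if $\|Q(\lambda)\|\le1$ for all unit $\lambda$. In that case

$$\|q(y)-q(y')\|\le\|y-y'\|\,\|y+y'\|.$$

We write $\operatorname{aco}G$ for the convex hull of $G\cup-G$.

The idea is to split a move into a part generated by the earlier moves and a part which hardly interacts with them. The second part matters only through its own quadratic values, and it can be replaced by a combination of precomputed vectors. These vectors come from subspace iteration, for which we need the following standard type of estimate (cf. [18]).

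**Lemma 1:** Let $Q$ be a symmetric contraction on $\mathbb R^n$ with $m$th largest eigenvalue $\sigma$, and let $0<\theta,p\le1/2$. With $O(m\theta^{-1}\log(n/\theta p))$ products by $Q$ one can compute an $m$-dimensional subspace $S$ such that, with probability at least $1-p$,

$$\langle w,Qw\rangle\ge(\sigma-\theta)\|w\|^2\ \text{ on } S,\qquad \langle w,Qw\rangle\le(\sigma+\theta)\|w\|^2\ \text{ on } S^\perp. \tag{3}$$

**Proof:** The eigenvalues of $M=Q+2I$ lie in $[1,3]$. Put $\beta=\sigma+2$. Let $S$ be the range of $M^tG$, where $G$ is an $n\times m$ Gaussian matrix. In an ordered eigenbasis, separate the first $m$ coordinates from the others and put $Z=G_2G_1^{-1}$.

The norm of each row of $G_1^{-1}$ is distributed as the reciprocal of the absolute value of a standard normal variable, and $\mathbb E\|G_2\|_F^2\le n^2$. Hence $\|Z\|\le\Gamma=(2n/p)^3$ with probability at least $1-p$.

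A unit vector of $S$ has the form $(M_1^ta,M_2^tZa)$ with $\|a\|\le\beta^{-t}$. Its component on eigenvalues below $\beta-\theta/2$ therefore has norm at most $\Gamma(1-\theta/6)^t$. A unit vector $w\perp S$ satisfies $M_1^tw_1=-Z^TM_2^tw_2$, so its component on eigenvalues above $\beta+\theta/2$ obeys the same bound. Choosing $t$ to make this bound at most $\theta/2$ gives (3). ∎

Let $q:H\to\mathbb R^k$ be normalized, let $0<\theta\le1/2$, and let $\nu\ge1$ be an integer. Put

$$J=\lceil\theta^{-2}\rceil,\qquad m=\nu+(k+1)J+3J^2\nu.$$

Let $\Lambda$ be a $\theta$-net of the unit sphere of $\mathbb R^k$. A normalized grid gives one with $|\Lambda|\le(2k/\theta)^{Ck}$. For each $\lambda\in\Lambda$, apply Lemma 1 to the compression of $Q(\lambda)$ to $H_i$. This gives $S_\lambda\subset H_i$ and a number $\sigma_\lambda$.

We call this family a *frame* for $q$ on $H_i$, with parameters $\theta,\nu$. We write $\mathcal B$ for the union of orthonormal bases of the $S_\lambda$. Statements about frames are conditional on (3) holding for every $\lambda$.

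The numbers $m$ used below depend only on $K,d,\eta$. We ensure $\dim H_i\ge m$ at the outset by adding coordinates on which all $A_k$ vanish. This does not change the problem.

The next lemma is a quantitative form of the convexity of the joint essential numerical range [19]. Its proof uses Blackwell's averaging argument [20].

**Lemma 2:** Given a frame, suppose that $t\in[0,1]$, $\pi\in\mathbb R^k$, $\|\pi\|\le1$, and

$$\langle\lambda,\pi\rangle\le\sigma_\lambda t+4\theta\quad\text{for all }\lambda\in\Lambda. \tag{4}$$

Let at most $\nu$ vectors be prescribed, and let $R$ be a subset of the unit ball with $2|R|\le e^\nu$. Then some $w\in m\operatorname{aco}\mathcal B$ is orthogonal to the prescribed vectors and satisfies

$$\|w\|^2=t,\qquad\|q(w)-\pi\|\le9\theta,\qquad|\langle r,w\rangle|\le\theta\quad(r\in R).$$

**Proof:** We choose unit vectors $w_1,\dots,w_J$ in turn. Put $e_j=\sum_{l\le j}(\pi-tq(w_l))$. Choose $\lambda\in\Lambda$ within $\theta$ of $e_j/\|e_j\|$, or arbitrarily if $e_j=0$.

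Consider the vectors of $S_\lambda$ orthogonal to the prescribed vectors and to $w_l,Q_1w_l,\dots,Q_kw_l$ for all $l\le j$. They form a subspace of dimension $m'\ge3J^2\nu$. For a random unit vector in it, the inner product with a given $r\in R$ exceeds $\theta/\sqrt J$ in absolute value with probability at most
$$2\exp(-m'\theta^2/2J)\le2e^{-3\nu/2}.$$
We can therefore choose $w_{j+1}$ in this subspace so that this happens for no $r$.

The increment $a=\pi-tq(w_{j+1})$ has $\|a\|\le2$. By (3) and (4), $\langle\lambda,a\rangle\le5\theta$. Thus $\langle e_j,a\rangle\le7\theta\|e_j\|$, and

$$\|e_{j+1}\|^2\le(\|e_j\|+7\theta)^2+4.$$

By induction $\|e_j\|\le7\theta j+2\sqrt j$, so $\|e_J\|\le9\theta J$.

Put $w=\sqrt{t/J}\sum_jw_j$. All cross terms vanish, so $\|w\|^2=t$ and $\pi-q(w)=e_J/J$. Also $|\langle r,w\rangle|\le\theta$. Finally, the absolute values of the coefficients of $w$ on $\mathcal B$ sum to at most $\sqrt{Jm}\le m$. ∎

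The splitting of a move is an energy argument of the kind used in strong regularity lemmas [21].

**Lemma 3:** Let $Z_0\subset\dots\subset Z_L$ be nonempty compact convex sets, symmetric about the origin, and let $\|z\|\le1$. For some $j<L$ one can write $z=a+e+u$, where $a\in Z_j$, $a+e\in Z_{j+1}$, and

$$\|e\|\le L^{-1/2},\qquad\|a\|^2+\|u\|^2\le\|z\|^2,\qquad|\langle u,g\rangle|\le\tfrac14\quad(g\in Z_{j+1}).$$

**Proof:** Let $a_j$ be the point of $Z_j$ nearest to $z$, and put $D_j=\|z-a_j\|^2$. The projection inequality gives

$$D_j\ge D_{j+1}+\|a_{j+1}-a_j\|^2,\qquad\|z\|^2\ge\|a_j\|^2+D_j.$$

Hence $\|a_{j+1}-a_j\|^2\le1/L$ for some $j<L$. Take $a=a_j$ and $u=z-a_{j+1}$. For $g\in Z_{j+1}$,
$$\langle u,\pm g\rangle\le\langle u,a_{j+1}\rangle=\langle u,z\rangle-\|u\|^2\le\tfrac14.\qquad∎$$

We now specify what must be remembered about a position. Let $\mathcal W_\ell$ be the set of formal products of at most $\ell$ factors from $A_1,\dots,A_K,P_1,\dots,P_d$. It contains $I$ and is closed under transposition.

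A *test* is a triple $\mathcal T=(\ell,R,\delta)$, where $\ell\ge1$, $0<\delta\le1$, and $R$ is a nonempty finite list of vectors in the unit ball. Put

$$\Delta_{\mathcal T}(y,y')=\max\Big\{\max_{W\in\mathcal W_\ell}|\langle y,Wy\rangle-\langle y',Wy'\rangle|,\ \max_{r\in R}|\langle r,y-y'\rangle|\Big\}.$$

We say that $y,y'$ *agree on* $\mathcal T$ if $\Delta_{\mathcal T}(y,y')\le\delta$. The *size* of the test is

$$\Xi=\max\{|\mathcal W_\ell|,\ 1/\delta,\ \log(2|R|)\}.$$

Only the logarithm of $|R|$ enters the size. This is the reason why additional levels will not produce additional exponentials.

**Proposition 1:** Given $i$, an integer $L\ge1$ and a test $\mathcal T$ of size $\Xi$, one can construct a test $\mathcal T'$ of size at most $\Xi^{CL}$, and a list $\mathcal L$ of at most $\exp(\Xi^{CL})$ affine maps into $H_i$, with the following property.

Let $y,y'$ be positions after $i-1$ moves which agree on $\mathcal T'$, and let $z\in B_i$. Then there are $z^\circ\in B_i$ and $\varphi\in\mathcal L$ such that

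$$\|z-z^\circ\|\le L^{-1/2},\qquad y+z^\circ\ \text{ and }\ y'+\Pi\varphi(y')\ \text{ agree on }\mathcal T.$$

The construction succeeds with probability $1-p$ and uses at most $\exp(\Xi^{CL})\log(n/p)$ evaluations. Applying one map takes at most $\Xi^{CL}$ evaluations. The arithmetic costs are at most $n$ times these bounds.

**Proof:** *Construction.* Put $k=|\mathcal W_\ell|$. The quadratic map $q(y)=k^{-1/2}(\langle y,Wy\rangle)_{W\in\mathcal W_\ell}$ is normalized. Compute a frame for it on $H_i$, with

$$\theta=\frac{\rho\delta}{19\sqrt k},\qquad\nu=k+\lceil\log(2|R|)\rceil.$$

Put $G=R\cup\mathcal B$ and $\Gamma=m/\theta$. For $0\le j\le L$, define

$$Z_j(y)=\Gamma^j\operatorname{aco}\{P_iWg:\ W\in\mathcal W_{j(\ell+1)},\ g\in\{y\}\cup G\}. \tag{5}$$

The new test is given by

$$\ell'=7L\ell,\qquad R'=\{Wg:W\in\mathcal W_{\ell'},\ g\in G\},\qquad\delta'=\theta(1+\Gamma^L)^{-2}.$$

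The list $\mathcal L$ consists of all averages of $s=\lceil(2\Gamma^L/\theta)^2\rceil$ terms $\pm2\Gamma^LP_iWg$, with $W,g$ as in (5) for $j=L$. Each such average is an affine function of $y$.

*Splitting the move.* Apply Lemma 3 to $z$ and the sets $Z_j(y)$. This gives $z=a+e+u$, with all three parts in $H_i$. For $W\in\mathcal W_\ell$ and $g\in G$, the set $Z_{j+1}(y)$ contains $\Gamma P_iWa$, $\Gamma P_iWy$ and $\Gamma P_ig$. Therefore

$$|\langle u,W(y+a)\rangle|\le\frac1{2\Gamma},\qquad|\langle u,g\rangle|\le\frac1{4\Gamma}. \tag{6}$$

In particular, the projection of $u$ onto each $S_\lambda$ has norm at most $\sqrt m/(4\Gamma)\le\theta$. By (3),

$$\langle u,Q(\lambda)u\rangle-\sigma_\lambda\|u\|^2\le\theta+2\theta+2\theta^2\le4\theta.$$

Thus $\pi=q(u)$ and $t=\|u\|^2$ satisfy (4).

*Transferring the first part.* Write $a$ as a combination of the generators of $Z_L(y)$, with coefficients whose absolute values sum to at most $\Gamma^L$. Let $a'$ be the same combination with $y'$ in place of $y$.

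Expand $\langle y+a,W(y+a)\rangle$ for $W\in\mathcal W_\ell$, and $\langle r,y+a\rangle$ for $r\in R$. The products which occur have length at most $2L(\ell+1)+2+\ell\le\ell'$. Every term which depends on $y$ is therefore a multiple of a quantity tested by $\mathcal T'$. The absolute values of the multipliers sum to at most $(1+\Gamma^L)^2$. Hence

$$\Delta_{\mathcal T}(y+a,\,y'+a')\le\theta. \tag{7}$$

*Replacing the second part.* Apply Lemma 2 to $\pi$, $t$ and $R$, prescribing the $k$ vectors $W(y'+a')$, $W\in\mathcal W_\ell$. The resulting $w$ has no cross terms with $y'+a'$. By (6), the cross terms of $u$ with $y+a$ total at most $\theta$. With (7), this gives

$$\Delta_{\mathcal T}(y+a+u,\ y'+a'+w)\le2\theta+9\theta\sqrt k\le11\theta\sqrt k. \tag{8}$$

For the linear tests the difference is at most $3\theta$, which is within the same bound.

*Restoring feasibility.* Taking $W=P_i$ in (6) and (7), we find

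$$\|a+u\|^2\le\rho^2+\theta,\qquad\|a'+w\|^2=\|a'\|^2+\|u\|^2\le\rho^2+\theta.$$

Both vectors are thus within $\theta/(2\rho)$ of $B_i$. Put $z^\circ=\Pi(a+u)$. Since $\Pi$ is nonexpansive, $\|z-z^\circ\|\le\|e\|\le L^{-1/2}$.

The vector $a'+w$ belongs to $2Z_L(y')$, so it is the mean of a distribution on the terms $\pm2\Gamma^LP_iWg$. The average of $s$ independent samples has mean square error at most $\theta^2$ (Maurey's argument [22]). Hence $\|\varphi(y')-(a'+w)\|\le\theta$ for some $\varphi\in\mathcal L$.

On the ball of radius 2, $\Delta_{\mathcal T}$ is at most four times the Euclidean distance. So (8) yields

$$\Delta_{\mathcal T}\big(y+z^\circ,\ y'+\Pi\varphi(y')\big)\le11\theta\sqrt k+4\theta+4\theta/\rho\le\delta.$$

*Sizes.* We have $1/\theta,m,\Gamma\le\Xi^C$ and $|G|\le\exp(\Xi^C)$. Also $|\mathcal W_{\ell'}|\le\Xi^{8L}$, and $s,1/\delta'\le\Xi^{CL}$. Finally,
$$|R'|\le|\mathcal W_{\ell'}|\,|G|,\qquad|\mathcal L|\le\big(2|\mathcal W_{\ell'}|(|G|+1)\big)^s.$$
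These estimates give the stated sizes. The costs follow from Lemma 1, used with failure probability $p/|\Lambda|$. ∎

## 3. The Implementable Algorithms

We construct the lists from the last level to the first, and then solve the resulting finite problem.

**Master Algorithm 1**

*Parameters:* $\eta,p\in(0,1/2]$, $\gamma=\eta/(2d(2d+1))$, $L=\lceil\gamma^{-2}\rceil$.

*Step 0:* Set $\mathcal T_d=(1,\{0\},\gamma)$.

*Step 1:* For $i=d,\dots,1$, apply Proposition 1 to $\mathcal T_i$, with failure probability $p/d$. Call the results $\mathcal T_{i-1}$ and $\mathcal L_i$.

*Step 2:* Compute $\widetilde V_0(z_0)$ by enumeration, where
$$\widetilde V_d=V_d,\qquad\widetilde V_{i-1}(y)=\operatorname*{opt}_{\varphi\in\mathcal L_i}\widetilde V_i\big(y+\Pi\varphi(y)\big). \tag{9}$$

*Step 3:* Return this value. When a move is required at a position $y$, use one which attains the optimum in (9).

**Theorem 1:** Fix $K$ and $d$, and put
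$$N=\exp\exp\big(C\eta^{-2d}\log(2/\eta)\big).$$
With probability at least $1-p$, Master Algorithm 1 finds the value of (2) within $\eta$, and its move at every position is optimal within $\eta$. It uses at most $N\log(n/p)$ evaluations and $Nn\log(n/p)$ other operations. Each later move takes at most $N$ evaluations and $Nn$ operations.

**Proof:** Put $e_i=(1+2(d-i))\gamma$. We claim that $|V_i(y)-V_i(y')|\le e_i$ whenever the positions $y,y'$ agree on $\mathcal T_i$. For $i=d$ this follows from the Lipschitz property of $F$.

Assume the claim for $i$, and let $y,y'$ agree on $\mathcal T_{i-1}$. Suppose that level $i$ is a minimization; the other case is symmetric. Apply Proposition 1 to an optimal move $z$ at $y$. Then

$$V_{i-1}(y')\le V_i(y'+\Pi\varphi(y'))\le V_i(y+z^\circ)+e_i\le V_{i-1}(y)+2\gamma+e_i. \tag{10}$$

Exchanging $y$ and $y'$ proves the claim for $i-1$.

With $y'=y$, (10) shows that restricting level $i$ to $\mathcal L_i$ changes the optimum by at most $e_{i-1}$. Summing over the levels gives
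$$|\widetilde V_i-V_i|\le d(2d+1)\gamma=\eta/2$$
at every position. Both accuracy assertions follow.

The sizes of the tests satisfy $\log\Xi_{i-1}\le CL\log\Xi_i$, and $\Xi_d\le C/\eta$. Thus each list has at most $\exp\exp((CL)^d\log\Xi_d)$ members. The tree in Step 2 has $\prod_i|\mathcal L_i|$ leaves. The cost bounds now follow from Proposition 1. ∎

The theorem also applies to the constrained problem of [1],

$$\min_x\Big\{f^0(x)\ \Big|\ f(x)\le0,\ \max_{\omega\in\Omega}\phi(x,\omega)\le0,\ \psi(x)\le0\Big\}. \tag{11}$$

**Corollary 1:** Suppose that (11) is feasible, that its functions $f^0,f,\phi,\zeta^k$ are quadratics bounded as in (2), and that $x,\omega,\varepsilon,\tau$ range over unit balls. Within the bounds of Theorem 1 for $d=4$, and with probability at least $1-p$, one finds a design whose cost exceeds the global minimum by at most $4\eta$ and which violates each constraint by at most $3\eta$.

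**Proof:** For each $t$ in a grid of mesh at most $\eta$ on $[-4,4]$, solve
$$\min_x\max_\omega\max_\varepsilon\min_\tau\ \max\{f^0-t,\ f,\ \phi,\ \zeta^1,\dots,\zeta^K\}.$$
Take the least $t$ whose computed value is at most $\eta$. It exceeds the minimum of (11) by at most $\eta$. At the corresponding design, the displayed objective is at most $3\eta$. ∎

For one or two levels we can do better. The last move needs only powers of the individual matrices $Q(\lambda)$, in place of all products of the $Q_j$.

**Proposition 2:** Let $q:H\to\mathbb R^k$ be normalized, let $0<\theta\le1/2$, and put $L=\lceil\theta^{-2}\rceil$. Take a frame on $H_i$ with $\nu=k+1$. Let $s_1,\dots,s_D$ be an orthonormal basis of $S=\sum_\lambda S_\lambda$, and let $P$ be the projection onto $H_i\cap S^\perp$. Denote by $\varphi_1,\dots,\varphi_N$ the maps sending $y$ to

$$s_l,\qquad(PQ(\lambda))^js_l,\qquad(PQ(\lambda))^jy\qquad(l\le D,\ \lambda\in\Lambda,\ 1\le j\le L).$$

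Then $N\le(2k/\theta)^{Ck}$. For every position $y$ after $i-1$ moves and every $z\in B_i$, there is $\tilde z=\sum\alpha_j\varphi_j(y)\in B_i$ such that

$$\sum|\alpha_j|\le4N\theta^{-L},\qquad\|q(y+\tilde z)-q(y+z)\|\le15\theta.$$

**Proof:** The bound on $N$ follows from $D\le m|\Lambda|$. Write $z=s+r$ with $s\in S$ and $r=Pz$, and put $b=y+s$. Define

$$Z_0^\lambda=\{0\},\qquad Z_j^\lambda=\theta^{-j}\operatorname{aco}\{(PQ(\lambda))^lb:1\le l\le j\},\qquad Z=\operatorname{conv}\bigcup_\lambda Z_L^\lambda.$$

Write $q[Y]=(\operatorname{tr}Q_jY)_j$, and consider

$$\mathcal P=\{q(b+a)+q[Y]:\ a\in Z,\ Y=PYP\succeq0,\ \|a\|^2+\operatorname{tr}Y\le\|r\|^2\}.$$

This is a compact subset of the unit ball. It is convex: in the variables $a$ and $X=aa^T+Y$, the displayed expression is affine and the constraints are convex.

For $\lambda\in\Lambda$, apply Lemma 3 to $r$ and the sets $Z_j^\lambda$. We obtain $r=a+e+u$ in the range of $P$, with
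$$\|e\|\le\theta,\qquad|\langle u,Q(\lambda)(b+a)\rangle|\le\theta/2.$$
The point $\pi_\lambda=q(b+a)+q(u)$ belongs to $\mathcal P$ and satisfies
$$\langle\lambda,q(y+z)-\pi_\lambda\rangle\le3\theta+\theta.$$
Since $\Lambda$ is a $\theta$-net, no unit vector separates $q(y+z)$ from $\mathcal P$ by more than $6\theta$. Hence some point $q(b+a)+q[Y]$ of $\mathcal P$ lies within $6\theta$ of $q(y+z)$.

By (3), $\pi=q[Y]$ and $t=\operatorname{tr}Y$ satisfy (4). Lemma 2 gives $w\in S$ orthogonal to $b+a$ and to every $Q_j(b+a)$. Put $\tilde z=s+a+w$. Then
$$\|\tilde z\|^2=\|s\|^2+\|a\|^2+t\le\|z\|^2,$$
and $q(y+\tilde z)=q(b+a)+q(w)$ is within $15\theta$ of $q(y+z)$. The absolute values of the coefficients sum to at most $2\sqrt D+\theta^{-L}(1+\sqrt D)\le4N\theta^{-L}$. ∎

We use the following consequence of [8, Theorem 1.2 and Remark 1.3], obtained by adding squared slack variables. Given $O(k)$ rational quadratic inequalities on the unit ball of $\mathbb R^N$, one can decide whether they have a solution, and approximate one if so. The time is $(N+k)^{O(k)}$ times a polynomial in the number of input and output digits.

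**Subalgorithm 1:** Covers the set $\{q(y+z):z\in B_i\}$ for a given position $y$.

*Step 1:* Compute $U=\operatorname{span}\{\varphi_j(y)\}$ from Proposition 2, and the restriction of $z\mapsto q(y+z)$ to $U$.

*Step 2:* Identify $U\cap B_i$ with a unit ball. Round the coefficients to rationals so that the map changes by at most $\theta$ on this ball.

*Step 3:* Cover $[-2,2]^k$ by a rational grid of cubes of diameter at most $\theta$. For each cube which meets the range of the rounded map, use [8] to compute a point of $U\cap B_i$ within $\theta$ of a preimage. Return these points.

For every $z\in B_i$, one of the returned points $\hat z$ satisfies

$$\|q(y+\hat z)-q(y+z)\|\le20\theta. \tag{12}$$

Here $15\theta$ comes from Proposition 2, $2\theta$ from rounding, $\theta$ from the cube and $2\theta$ from the approximate preimage. At most $(2k/\theta)^{Ck}$ points are returned. The subalgorithm uses at most $(2k/\theta)^{Ck}\log(n/p)$ products by the $Q_j$, and $(2k/\theta)^{Ck^2}n\log(n/p)$ other operations.

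**Theorem 2:** Fix $K$, and let $\eta,p\in(0,1/2]$. Put $N_1=\eta^{-C}$ and $N_2=\exp(\eta^{-C})$. For $d=1,2$, the value of (2) can be found within $\eta$, together with a first move that is optimal within $\eta$, with probability at least $1-p$. This takes at most $N_d\log(n/p)$ evaluations and $N_d\,n\log(n/p)$ other operations.

**Proof:** Take $Q_j=A_j/\sqrt K$ and $\theta=\eta/(100\sqrt K)$. For $d=1$, run Subalgorithm 1 and select the best point. By (12), the error is at most $20\sqrt K\theta$.

Let $d=2$. Apply Proposition 2 on $H_2$, and put $\Gamma=4N\theta^{-L}$. Since $z_0=1/\sqrt3$, each $\varphi_j$ coincides on positions with a linear map $M_j$ of norm at most $\sqrt3$. Put $M_0=I$, and consider the $k'=(K+1)(N+1)^2$ quadratic forms

$$\langle M_ay,QM_by\rangle,\qquad0\le a,b\le N,\quad Q\in\{I,Q_1,\dots,Q_K\}. \tag{13}$$

Suppose that each of them differs by at most $\delta'=\theta/(\sqrt K(1+\Gamma)^2)$ at two positions $y,y'$. Given $z\in B_2$, take $\tilde z=\sum\alpha_jM_jy$ from Proposition 2 and put $z'=\sum\alpha_jM_jy'$. Expansion gives
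$$\|q(y+\tilde z)-q(y'+z')\|\le\theta,\qquad\|z'\|^2\le\rho^2+\theta.$$
Consequently $\|q(y+z)-q(y'+\Pi z')\|\le19\theta$. By symmetry,
$$|V_1(y)-V_1(y')|\le19\sqrt K\theta.$$

The forms (13), divided by $3\sqrt{k'}$, make up a normalized map. Apply Subalgorithm 1 to it on $H_1$, with parameter $\theta'=\delta'/(60\sqrt{k'})$. By (12), the output contains a first move that is optimal within $19\sqrt K\theta$. Evaluate $V_1$ at each output point by the method for $d=1$, and select the best. The total error is at most $59\sqrt K\theta<\eta$.

Both $k'$ and $\log(1/\theta')$ are at most $\eta^{-C}$. A product by the matrix of one of the forms (13) takes at most $\eta^{-C}$ evaluations and $\eta^{-C}n$ operations. Dividing the failure probability among all calls gives the stated bounds. ∎

## 4. Lower Bounds on the Number of Evaluations

We proceed in three steps. First, six specifications allow the tuning parameter to select one of many conditions. Second, the error parameter can then address exponentially many conditions. Third, certain systems of conditions cannot be decided with few matrix-vector products.

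**Lemma 4:** Let $h_{j,1},h_{j,2}$, $j=1,\dots,L$, be quadratic forms of norm at most 1 in a vector $y=(1,y')$ with $\|y\|\le2$, and let $0<\gamma\le1$. There are six quadratics in $(y',\tau)$, bounded as in (2), such that $\chi(y)=\min_{\|\tau\|\le1}\max_k\zeta^k$ satisfies:

a) $\chi(y)\le0$ if $\max\{h_{j,1}(y),h_{j,2}(y)\}\le0$ for some $j$;

b) $\chi(y)\ge c\gamma^2L^{-4}$ if $\max\{h_{j,1}(y),h_{j,2}(y)\}\ge\gamma$ for every $j$.

**Proof:** Let $\tau=(\tau_0,\tau_1,\dots,\tau_L)$. Here $\tau_0$ is a scalar, and each other $\tau_j$ consists of a vector $\bar\tau_j$ of the same dimension as $y$ and one extra coordinate. Put

$$t=\frac{1+\tau_0}2\in[0,1],\qquad\omega_j=\frac12+\frac j{4L},\qquad m_l=4\sum_{j\ge1}\omega_j^l\|\tau_j\|^2.$$

Take the six functions

$$m_0-1,\qquad t-m_1,\qquad m_2-t^2,\qquad\Big\|4\sum_j\bar\tau_j-y\Big\|^2,\qquad\sum_jh_{j,a}(4\bar\tau_j)\quad(a=1,2).$$

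Division by $17L$ gives the bounds required in (2). We argue before this division.

In case a), take $t=\omega_j$ and $\bar\tau_j=y/4$. Choose the extra coordinate so that $\|\tau_j\|=1/2$, and set the other blocks to zero. Then $\|\tau\|\le1$, and all six functions are nonpositive.

In case b), suppose that all six are at most $\beta=10^{-6}\gamma^2L^{-3}$. Then

$$4\sum_j(\omega_j-t)^2\|\tau_j\|^2=m_2-2tm_1+t^2m_0\le(1+t)^2\beta\le4\beta.$$

Let $\omega_i$ be nearest to $t$. Every other $\omega_j$ is at distance at least $1/(8L)$ from $t$. Hence

$$\sum_{j\ne i}\|\tau_j\|^2\le64L^2\beta,\qquad\|4\bar\tau_i-y\|\le33L^{3/2}\sqrt\beta.$$

For $a=1,2$ it follows that
$$h_{i,a}(y)\le\beta+1024L^2\beta+198L^{3/2}\sqrt\beta<\gamma,$$
a contradiction. ∎

A *clause system* consists of $M\ge2$ clauses and two numbers $\alpha\in[0,1]$, $\gamma\in(0,1]$. Clause $j$ is a list of at most three quadratic forms $g_{j,a}(x)=\langle x,G_{j,a}x\rangle$, with $\|G_{j,a}\|\le2$. We call the system

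* *satisfiable* if some $x$ in the unit ball has $\max_ag_{j,a}(x)\ge\alpha+\gamma$ for every $j$;
* *refutable* if every $x$ in the unit ball has $\max_ag_{j,a}(x)\le\alpha$ for some $j$.

**Proposition 3:** From a clause system one can construct problems in standard form with $K=6$, as follows.

a) For $d=2$, if each clause has two forms: $v\le0$ when the system is refutable, and $v\ge c\gamma^2M^{-4}$ when it is satisfiable.

b) For $d=3$: $v\le0$ when the system is satisfiable, and $v\ge c\gamma^4(\log M)^{-10}$ when it is refutable.

The dimension is at most $M^{O(1)}\dim x$. One evaluation requires $O(M)$ products by matrices $G_{j,a}$.

**Proof:** For a), let $x$ play the part of the error, and apply Lemma 4 to $h_{j,a}=(g_{j,a}-\alpha)/2$.

For b), repeat forms and clauses so that every clause has three forms and the clauses are indexed by $\{1,2\}^l$, with $l=O(\log M)$. Let $e_1,e_2$ be the standard basis of $\mathbb R^2$, and put $e_j=e_{j_1}\otimes\dots\otimes e_{j_l}$ for a clause index $j$.

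The error is $\varepsilon=(\varepsilon_1,\dots,\varepsilon_l)$, with $\varepsilon_s\in\mathbb R^{\dim x}\otimes(\mathbb R^2)^{\otimes s}$. Put
$$u_0=x,\qquad u_s=\sqrt l\,\varepsilon_s,\qquad\widehat G_a=\sum_jG_{j,a}\otimes e_je_j^T,\qquad\kappa=\frac\gamma{12l}.$$
We use the following $l+3$ pairs of forms in $y=(1,x,\varepsilon)$. For each $s\le l$, take the pair

$$\kappa^2-\|u_s-u_{s-1}\otimes e_1\|^2,\qquad\kappa^2-\|u_s-u_{s-1}\otimes e_2\|^2. \tag{14}$$

For each $a\le3$, take two copies of

$$\alpha+\gamma/2-\langle u_l,\widehat G_au_l\rangle. \tag{15}$$

All these forms have norm at most $2l$.

Suppose that the system is refutable. Given $x$, choose a clause $j$ with $\max_ag_{j,a}(x)\le\alpha$, and put $u_s=u_{s-1}\otimes e_{j_s}$. Then $\|\varepsilon\|=\|x\|\le1$, and every pair has maximum at least $\kappa^2$.

Suppose instead that $x$ satisfies the system, and let $\varepsilon$ be arbitrary. If every pair (14) has a positive member, then $\|u_l-x\otimes e_j\|\le l\kappa$ for some $j$. For some $a$ we therefore have
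$$\langle u_l,\widehat G_au_l\rangle\ge\alpha+\gamma-6l\kappa=\alpha+\gamma/2,$$
so that (15) is nonpositive. Thus, for every $\varepsilon$, some pair has nonpositive maximum.

Divide the forms by $2l$, and apply Lemma 4 with margin $\kappa^2/(2l)$. The resulting gap is at least $c\gamma^4l^{-10}$. The assertions about dimension and products follow from the constructions. ∎

The next proposition converts a short sequence of matrix-vector products into a matrix of low rank.

**Proposition 4:** Let $D_j=D_j^X\oplus D_j^Y$, $j=1,\dots,k$, be symmetric contractions on $\mathbb R^u\oplus\mathbb R^u$. Suppose that the first summands depend only on an index $X$ and the second only on an index $Y$, both from finite sets. Put

$$M_j=UD_jU^T+\sigma W_j,\qquad\sigma=u^{-2}. \tag{16}$$

Here $U$ is a uniformly random orthogonal matrix. The $W_j$ are symmetric Gaussian matrices with independent centered entries on and above the diagonal, of variance 2 on it and 1 above it. All these matrices are independent.

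Consider a randomized algorithm which in each of $\mu$ rounds chooses a vector, receives its products by all $M_j$, and finally accepts or rejects. Put $s=\mu(k+1)$, and suppose that $s\le u$ and that $u$ is large. Then the matrix of acceptance probabilities, indexed by $(X,Y)$, is entrywise within $0.03$ of a matrix of rank $\exp(O(s^2\log u))$.

**Proof:** We may assume that the queries $w_1,\dots,w_\mu$ are orthonormal. Let $R_t$ project onto the orthogonal complement of $w_1,\dots,w_{t-1}$. By symmetry of $M_j$, only $R_tM_jw_t$ is new in round $t$.

Given $U$ and the earlier replies, the vectors $R_tW_jw_t$ are independent centered Gaussians with covariance $R_t+w_tw_t^T$. This follows from the orthogonal invariance of $W_j$, as in [14]. The algorithm can therefore be simulated from the replies

$$b_{tj}=UD_jU^Tw_t+\sigma\xi_{tj},$$

where the $\xi_{tj}$ are independent standard Gaussian vectors. The simulator projects by $R_t$ and adds further noise along $w_t$.

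By Markov's inequality, all $\|b_{tj}\|\le2$ except with probability at most $2u^{-2}\le0.01$. Let $\mathcal A$ be the set of reply sequences which obey these bounds and lead to acceptance; it depends on the internal random choices. Up to an error of $0.01$, the acceptance probability equals

$$\mathbb E\int_{\mathcal A}(2\pi\sigma^2)^{-u\mu k}\ \mathbb E_U\exp\Big(-\frac1{2\sigma^2}\sum_{t,j}\|U^Tb_{tj}-D_jU^Tw_t\|^2\Big)\,db. \tag{17}$$

The outer expectation is over the internal random choices. Inside the integral, each $w_t$ is determined by these choices and by $b$. It does not depend on $U$, $X$ or $Y$.

Let $f_{tj}$ and $g_t$ be the first halves of $U^Tb_{tj}$ and $U^Tw_t$. Collect these $s$ vectors as the columns of a matrix $Z$. The exponential in (17) is a product of two factors. The first depends on $X$ and $Z$. The second depends on $Y$ and the second halves.

Replace $U^T$ by $(O\oplus I)U^T$, where $O$ is an independent uniformly random orthogonal matrix. This changes neither the law of $U$ nor the second factor. The first factor may thus be replaced by

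$$\Phi_X(Z)=\mathbb E_O\exp\Big(-\frac1{2\sigma^2}\sum_{t,j}\|Of_{tj}-D_j^XOg_t\|^2\Big).$$

This function is invariant under a common rotation of the columns of $Z$. Rotate them into a fixed copy of $\mathbb R^s$. Then round each to a $\theta$-net of the ball of radius 2, where $\theta=\sigma^2/(800s)$. There are at most $(5/\theta)^{s^2}$ possible results $\widehat Z$.

Each squared norm in the exponent changes by at most $16\theta$. Hence $\Phi_X(Z)$ and $\Phi_X(\widehat Z)$ differ by a factor of at most $e^{0.01}$, for all $X$ at once. After this substitution, (17) takes the form
$$\sum_{\widehat Z}\Phi_X(\widehat Z)\,\Psi_{\widehat Z}(Y),$$
which has rank at most $(5/\theta)^{s^2}$. The total error is less than $0.03$. ∎

The *disjointness matrix* is indexed by pairs of subsets of $\{1,\dots,u\}$. Its entry is 1 if the subsets are disjoint and 0 otherwise. We use the following result, which goes back to Razborov [23]; see [24, Theorems 1.4 and 2.6], applied to the OR function.

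*For large $u$, every real matrix which is entrywise within $1/3$ of the disjointness matrix has rank at least $\exp(c\sqrt u)$.*

**Theorem 3:** Fix $K\ge6$ and $d\ge2$, and let $\eta$ be sufficiently small. There is a dimension $n$ with the following property. Any randomized algorithm which finds the value of every standard-form problem (2) of this dimension within $\eta$, with probability at least $3/4$, uses in the worst case at least

$$\exp(c\eta^{-1/4})\log n\quad\text{if }d=2,\qquad\qquad\exp\exp(c\eta^{-1/10})\log n\quad\text{if }d\ge3$$

evaluations.

**Proof:** By repeating specifications and adding idle leading blocks, it suffices to treat $K=6$ and $d=2,3$.

Let $N$ be large and $u=\lfloor e^{N/16}\rfloor$. By Hoeffding's inequality and a union bound, there are $a^1,\dots,a^u\in\{-1,1\}^N$ of which any two differ in at least $N/4$ places. For $X\subset\{1,\dots,u\}$ and $j\le N$, let $\Delta_j^X$ be the diagonal matrix whose $i$th entry is $a_j^i$ for $i\in X$ and 0 otherwise.

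Apply (16) to the $2N$ matrices $\Delta_j^X\oplus0$ and $0\oplus\Delta_j^Y$, and call the results $M_j$ and $M_j'$. With probability at least $0.99$, all the perturbations in (16) have norm at most $0.01$. Assume that they do. Form the $2N$ clauses

$$(M_j,\,-M_j'),\qquad(-M_j,\,M_j'),\qquad\text{with }\alpha=0.46,\ \gamma=0.03.$$

If $i\in X\cap Y$, take $x=U(e_i\oplus e_i)/\sqrt2$, where $e_i$ is the $i$th coordinate vector. The forms of $M_j$ and $M'_j$ at $x$ are both within $0.01$ of $a_j^i/2$. The system is therefore satisfiable.

Conversely, suppose that the system is not refutable. Then some $x$ in the unit ball gives every clause a maximum above $0.46$. Write $U^Tx=x'\oplus x''$. For each $j$ there is a sign $s_j$ such that

$$s_j\langle x',\Delta_j^Xx'\rangle>0.45,\qquad s_j\langle x'',\Delta_j^Yx''\rangle>0.45.$$

In particular, $\|x'\|^2$ and $\|x''\|^2$ both exceed $0.45$, so both are below $0.55$. Averaging over $j$, we find $i\in X$ and $i'\in Y$ such that $a^i$ and $a^{i'}$ each have inner product above $9N/11$ with $(s_j)$. These two vectors differ in fewer than $2N/11<N/4$ places, so $i=i'$. Thus the system is refutable whenever $X\cap Y=\emptyset$.

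Apply Proposition 3. The gap between the two cases is at least $cN^{-4}$ for $d=2$, and at least $c(\log N)^{-10}$ for $d=3$. Choose $N$ as large as possible while this bound exceeds $2\eta$. Then $N\ge c\eta^{-1/4}$ in the first case, and $N\ge\exp(c\eta^{-1/10})$ in the second.

An algorithm with at most $\mu_0$ evaluations now decides disjointness, with error probability at most $0.26$, in $\mu=O(N\mu_0)$ rounds. (On the exceptional event we stop it after $\mu_0$ evaluations.) Put $s=\mu(2N+1)$. Either $s>u$, or Proposition 4 and the rank bound give
$$s^2\log u\ge c\sqrt u.$$
In both cases $\mu_0\ge e^{cN}$. The dimension is at most $uN^{O(1)}$, so $\log n=O(N)$, and the theorem follows. ∎

## 5. Conclusion

For a fixed number of bounded quadratic specifications over balls, the DCTT problem can be solved globally, to any fixed additive accuracy, with $O(\log n)$ gradient evaluations. The scenarios of [1] are replaced by affine functions of the earlier decisions, projected onto the feasible balls, and their number does not depend on the dimension.

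The difficulty lies in the accuracy. With six or more specifications, tolerancing costs one exponential more than tuning, and design centering costs another. Any fixed number of further levels can only increase the power of $1/\eta$ in the top exponent.

The powers of $1/\eta$ in our upper and lower bounds do not match, and the lists in Master Algorithm 1 are far too long for practical use. We have not determined the complexity for fewer than six specifications. The upper bounds depend on Euclidean geometry and do not cover box tolerances.

## APPENDIX

### LOWER BOUNDS FOR EXPLICITLY GIVEN DATA

Theorem 3 concerns algorithms which learn the specifications through evaluations. Under the exponential time hypothesis [25], the same two growth rates appear when all coefficients are given. We use the hypothesis in the form that 3-SAT on $N$ variables cannot be decided in deterministic time $2^{o(N)}$.

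**Theorem A1:** Assume this hypothesis. Consider standard-form problems (2) with $K=6$ and rational data of length $S$. No deterministic algorithm finds the value within $\eta$ in time $\exp(\eta^{-1/15})S^{O(1)}$ for $d=2$, or in time $\exp\exp(\eta^{-1/15})S^{O(1)}$ for $d=3$.

**Proof:** Take a formula with $O(N^3)$ clauses of three literals each. We may assume that $N$ is a large square.

For $d=2$, let $\varepsilon\in\mathbb R^N$. For each variable, take the pair $\pm\varepsilon_j-3/(4\sqrt N)$. For each clause, with variables $j_a$ and signs $s_a$, take two copies of
$$\sum_as_a\varepsilon_{j_a}+2/\sqrt N.$$
These are forms in $(1,\varepsilon)$ of norm at most 3. A satisfying assignment, scaled by $N^{-1/2}$, gives every pair a maximum of at least $1/(4\sqrt N)$. Conversely, if every pair has a positive maximum, then the signs of the $\varepsilon_j$ satisfy the formula.

Lemma 4 gives a problem of polynomial size with gap $cN^{-13}$. The proposed running time would be $2^{o(N)}$.

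For $d=3$, divide the variables into $k=\lceil\log_2N\rceil$ groups of nearly equal size. Give $x$ one coordinate for each assignment to each group. To a literal, associate the diagonal form which is $+1$ on the assignments to its group that make it true, $-1$ on those that make it false, and 0 on the other groups. This defines a clause system with $\alpha=0$ and $\gamma=1/k$.

A satisfying assignment yields a vector $x$ with $k$ entries $k^{-1/2}$ which satisfies the system. Suppose that the formula is unsatisfiable, and let $x$ be arbitrary. Declare a variable true when the form of its positive literal is positive at $x$. Some clause is false, and all three of its forms are nonpositive. The system is therefore refutable.

Apply Proposition 3b), choosing $l$ to be a square so that the data are rational. The problem has size $2^{O(N/\log N)}$ and gap $c(\log N)^{-14}$. The proposed running time would again be $2^{o(N)}$. ∎
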